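# A Shared Convex Constraint Can Make Asynchronous Decentralised ADMM Diverge on a Nonconvex Problem for Every Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the convergence guarantee for randomised decentralised ADMM on smooth nonconvex problems survives when a convex regulariser is included in the agents' local steps. We construct one closed convex set in $\mathbb R^5$, unbounded and not polyhedral, and two functions with Lipschitz gradients whose sum is coercive on it. Suppose that at least two agents impose this constraint and share these two costs. Then, on every connected network, under every i.i.d. activation law that activates each subgraph with positive probability, and for every penalty, there are starting points from which the objective tends to $+\infty$ with probability arbitrarily close to one. Conversely, suppose that exactly one agent holds a convex regulariser and the objective is bounded below. Then all limit points are almost surely stationary once the penalty exceeds a threshold that does not depend on the regulariser.

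## I. Introduction

Consider $n$ agents that communicate over a network in order to solve

$$\min_{x\in\mathbb R^d}\ F(x):=\sum_{i=1}^n f_i(x)+g(x). \tag{1}$$

The cost $f_i$ is smooth, possibly nonconvex, and private to agent $i$. The regulariser $g$ is convex and known to everyone. In sparse principal component analysis, for instance, the $f_i$ are concave quadratics and $g$ combines an $\ell_1$ penalty with a ball constraint.

Mafakheri, Manton and Shames [1] pose (1) and study an ADMM in which randomly activated subgraphs update without a central node. Their theory concerns $g=0$: it asserts almost sure convergence to the stationary set when the penalty is large and enough of the network is active. Their experiments also include sparse PCA. It is therefore natural to ask whether the guarantee extends to (1).

Costs enter their algorithm only through the local minimisation steps, so $g$ must be added to the costs of some agents. We call these agents the *holders*. The obvious choice is to make every agent a holder. We show that the guarantee extends to all convex $g$ when there is one holder, and fails as soon as there are two.

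**Related Works.** For convex costs, the algorithm is due to Iutzeler et al. [2], whose convergence result allows nonsmooth terms at every agent and any penalty. For nonconvex costs, a convex regulariser can be placed at a central node [3], [4]. It can also be handled synchronously by a modified ADMM with an inner averaging loop [5]. In strongly convex problems a common regulariser is the benign case, since it permits linear rates that agent-specific regularisers rule out [6].

Several failures of nonconvex ADMM are known. The tight examples of [7] concern penalties below a threshold. The general theory of [8] needs a smooth block and a range condition, and [9] reports oscillations under box constraints and removes them by smoothing. The decentralised divergence examples of [10] violate Lipschitz continuity of the local gradients.

The closest results are the two-cycles in [11, Example 3] and [12, Proposition C.1]. The latter gives a fixed problem with a cycle for every large penalty. Both are deterministic and use two *different* nonsmooth terms, and in [12] one of these is nonconvex. Here all holders have the *same convex* constraint. A synchronous cycle would not settle our question either, because a random update generally leaves the cycle. Table I summarises the comparison.

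**Table I. ADMM with nonsmooth terms.**

| Work | Costs | Nonsmooth terms | Updates | Outcome |
|---|---|---|---|---|
| [2] | convex | convex, at any agents | random | converges |
| [4] | nonconvex | convex, at a central node | bounded delays | converges for suitable parameters |
| [1] | nonconvex | none | random | converges for large penalty |
| [12] | nonconvex | circle and $\ell_1$ norm | deterministic | can cycle for every large penalty |
| Theorem IV.1 | nonconvex | one convex set, two or more holders | random | can diverge for every penalty |
| Theorem IV.6 | nonconvex | convex, one holder | random | converges for large penalty |

**Our Contribution.** The following results hold for every connected network and every i.i.d. activation law that activates each subgraph with positive probability.

- We give one coercive problem on which the algorithm diverges for every penalty whenever there are at least two holders (Theorem IV.1). The objective does not depend on the network, the activation law or the penalty. The starting point does, and the probability of divergence can be made arbitrarily close to one.
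- With one holder and an objective bounded below, we prove almost sure stationarity of limit points and an $O(1/k)$ bound on the average squared stationarity error. The penalty threshold is independent of $g$ and $d$ (Theorem IV.6).
- Hence every coercive problem (1) admits a globally convergent penalty if and only if there is exactly one holder (Corollary IV.7).

The example does not contradict the statements of [1] for $g=0$, and our proofs do not rely on them.

**Organisation.** Section II fixes notation. Section III states the algorithm and builds the example. Section IV proves the results, and Section V concludes. Two background lemmas are in the Appendix.

## II. Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$, and $\iota_X$ for the indicator function of a set $X$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on the whole space. It is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

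Throughout, $g$ is proper, closed and convex, and $\partial F=\sum_i\nabla f_i+\partial g$. A point $x$ is *stationary* if $0\in\partial F(x)$. The symbol $\mathbb E_k$ denotes expectation given the activations before iteration $k$.

## III. Algorithm and Example Development

### A. The asynchronous algorithm

The network is covered by subgraphs with nonempty vertex sets $\mathcal V_1,\dots,\mathcal V_m$. Put $\mathcal N_i=\{e:i\in\mathcal V_e\}$. At iteration $k$, a random set $\mathcal S^k\subseteq[m]$ of subgraphs is active.

**Assumption III.1.** The sets $\mathcal V_e$ cover $[n]$, and any two agents are joined by a chain of overlapping sets $\mathcal V_e$. The $\mathcal S^k$ are i.i.d., and $p_e:=\mathbb P(e\in\mathcal S^k)>0$ for every $e$.

Let $\mathcal H\neq\emptyset$ be the set of holders. The local cost of agent $i\in\mathcal H$ is $\varphi_i=f_i+\lambda_i g$, where $\lambda_i>0$ and $\sum_{i\in\mathcal H}\lambda_i=1$. For the other agents, $\varphi_i=f_i$.

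A *state* $s=(z,y)$ consists of vectors $z_e,y_{e,i}\in\mathbb R^d$, for $e\in[m]$ and $i\in\mathcal V_e$, with $\sum_{i\in\mathcal V_e}y_{e,i}=0$. In Algorithm 1 of [1], the variables of a subgraph have this form from its first activation onwards. On states, that algorithm reads as follows.

> **Algorithm 1** (penalty $\beta>0$). At iteration $k$, let
> $$x_i^k\in\arg\min_x\ \varphi_i(x)+\sum_{e\in\mathcal N_i}\Big(\langle y_{e,i}^k,x\rangle+\frac\beta2\|x-z_e^k\|^2\Big).$$
> For $e\in\mathcal S^k$ and $i\in\mathcal V_e$, set
> $$z_e^{k+1}=\frac1{|\mathcal V_e|}\sum_{i'\in\mathcal V_e}x_{i'}^k,\qquad y_{e,i}^{k+1}=y_{e,i}^k+\beta(x_i^k-z_e^{k+1}).$$
> Leave the variables of the other subgraphs unchanged.

Only active agents need to compute $x_i^k$, but we define it for all agents. Ties are broken by any fixed rule. Thus $s^k$ takes finitely many values, and all expectations at a fixed iteration are finite.

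Omitting the index $k$, define

$$Y_i=\sum_{e\in\mathcal N_i}y_{e,i},\qquad R^2=\sum_e\sum_{i\in\mathcal V_e}\|x_i-z_e\|^2,$$

$$\|s\|_p^2=\sum_e\frac1{p_e}\sum_{i\in\mathcal V_e}\big(\|z_e\|^2+\beta^{-2}\|y_{e,i}\|^2\big).$$

The number $R$ is the Douglas–Rachford residual. We have $\sum_iY_i=0$, and local optimality gives

$$\xi_i:=\beta\sum_{e\in\mathcal N_i}(z_e-x_i)-Y_i\in\partial\varphi_i(x_i). \tag{2}$$

Connectivity has two consequences that we use repeatedly. Any two of the vectors $x_i,z_e$ are within $CR$ of each other, where $C$ depends only on the cover. Also, the linear map $y\mapsto(Y_2,\dots,Y_n)$ is onto.

### B. Derivation of the example

Write $x=(t,c)\in\mathbb R\times\mathbb R^4$.

*The constraint.* Let $\mathcal R=\{0,1,\frac12,\frac13,\dots\}$ and $v^\pm(\rho)=(1,\rho,\rho^2,\pm\rho^4)$. Set

$$\mathcal D=\operatorname{conv}\big(\{0\}\cup\{v^+(\rho),v^-(\rho):\rho\in\mathcal R\}\big),\qquad X=\mathbb R\times\mathcal D.$$

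We call $0$ and the points $v^\pm(\rho)$ the *generators*. The set $\mathcal D$ is compact, lies in $[-1,1]^4$, and has nonempty interior. Distinct $\rho,r\in\mathcal R$ satisfy $|\rho-r|\ge\rho^2/2$, so

$$\rho^4\le4(\rho-r)^2\qquad(\rho,r\in\mathcal R,\ \rho\ne r). \tag{3}$$

*The stages.* Divide $[0,\infty)$ into consecutive stages $[t_j,t_{j+1}]$, $j\ge2$, with $t_2=0$. Whenever stage $j$ is under discussion, we write

$$T=2^j,\qquad r=1/j.$$

Each stage consists of the six segments in Table II. Their seven endpoints are its *breakpoints*.

The table defines continuous functions $a:\mathbb R\to\mathbb R$ and $b:\mathbb R\to\mathbb R^3$, affine on each segment, and a piecewise constant function $u$. The vector $b(t)$ is specified through the polynomial $b(t;\rho)=b_1(t)+b_2(t)\rho+b_3(t)\rho^2$. For $t\le0$, set $a=0$, $b=0$ and $u=-1$.

**Table II. The segments of stage $j$, in order.**

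| Segment | Length | $u$ | $b(t;\rho)$ at the right end | Increase of $a$ |
|---|---|---|---|---|
| rest | $T$ | $-r^6$ | $0$ | $0$ |
| lock | $r^6T$ | $0$ | $r^6T$ | $0$ |
| charge | $T$ | $-r^5$ | $(r^4+r^6)T+4T(\rho-r)^2$ | $T$ |
| flip | $r^6T$ | $0$ | $(r^4-r^6)T+4T(\rho-r)^2$ | $0$ |
| lift | $(r^4-r^6)T$ | $1/2$ | $4T(\rho-r)^2$ | $0$ |
| release | $T$ | $-r^5$ | $0$ | $0$ |

Note that $3(T-4)\le t_j\le4T$ and $0\le a(t_j)\le T$. Also $b(t;\rho)\ge0$ for all $t$ and $\rho$.

*The costs.* Let $\mathcal W_j$ be the set of points within $2r^6T$ of a breakpoint of stage $j$. Define $U$ by $U(0)=0$ and

$$U'(t)=\min\{u(t),\omega(t)\},\qquad \omega(t)=\inf_{j\ge2}\big(\operatorname{dist}(t,\mathcal W_j)-j\big).$$

Thus $U$ has slope $u$, except for a short steep descent around each breakpoint. Put $b^\pm=(b,\mp a)\in\mathbb R^4$ and

$$f_\pm(t,c)=U(t)+\sum_{l=1}^4\int_t^{t+c_l}b_l^\pm(t')\,dt'.$$

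Then

$$\partial_{c_l}f_\pm=b_l^\pm(t+c_l),\qquad \partial_tf_\pm=U'(t)+\sum_{l=1}^4\big(b_l^\pm(t+c_l)-b_l^\pm(t)\big). \tag{4}$$

Given $\mathcal H$ with $|\mathcal H|\ge2$, choose any signs $\sigma_i\in\{+,-\}$ and weights $\ell_i>0$, for $i\in\mathcal H$, such that the weights of each sign sum to one. Set

$$f_i=\ell_if_{\sigma_i}\ \ (i\in\mathcal H),\qquad f_i=0\ \ (i\notin\mathcal H),\qquad g=\iota_X. \tag{5}$$

The objective is always $F=f_++f_-+\iota_X$.

**Lemma III.2.** The following hold.

1. We have $-1-\log_2(2+t^+)\le U'(t)\le u(t)$ everywhere, and $U'\le-j$ on $\mathcal W_j$. For large $j$, $U'=u$ at all points of stage $j$ that are at least $5r^6T$ from its breakpoints.
2. The functions $f_\pm$ are $49$-smooth, and $|\partial_tf_\pm-U'|\le16$ on $X$.
3. The objective $F$ is coercive, and the local problems in Algorithm 1 have minimisers for every $\beta>0$.

*Proof.* (1) For $j\ge3$ we have $\mathcal W_j\subset[2^j,\infty)$. The $j$th term in $\omega(t)$ is therefore nonnegative if $2^j>2(2+t^+)$. Otherwise it is at least $-j\ge-1-\log_2(2+t^+)$, and this case includes $j=2$. This proves the lower bound. The upper bounds follow from the definition.

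A point as in the last claim is at least $r^6T$ from each $\mathcal W_{j'}$ with $j'\le j+1$. It is at least $2^{j'}$ from each $\mathcal W_{j'}$ with $j'\ge j+2$. Hence $\omega\ge1>u$ there when $j$ is large.

(2) The function $\omega$ is $1$-Lipschitz. Near each breakpoint $\omega\le-2<u$, and elsewhere $u$ is locally constant. Hence $U'$ is $1$-Lipschitz.

By Table II, each $b_l^\pm$ is $4$-Lipschitz. Each of the four integrals is thus the difference of an $8$-smooth and a $4$-smooth function of $(t,c)$. This gives the constant $1+4\cdot12=49$. The second claim follows from (4).

(3) By part 1, the set where $U'\ne u$ in stage $j$ has measure $O(r^6T)$, and $|U'|=O(j)$ on it. Therefore

$$U(t_{j+1})-U(t_j)=\tfrac12r^4T+O(r^5T),\qquad \min_{[t_j,t_{j+1}]}U\ge U(t_j)-O(r^5T).$$

The gain in one stage dominates the possible loss in the next, so $U(t)\to+\infty$ as $t\to+\infty$. The same holds as $t\to-\infty$, because $U'\le-1$ for $t<0$.

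The terms involving $a$ cancel in $f_++f_-$. On $X$ we therefore have

$$F\ge2U(t)+2\sum_{l\le3}b_l(t)c_l-12\ge2U(t)-12,$$

where the last step uses $b(t;\rho)\ge0$. This proves coercivity. Finally, $f_\pm$ grow subquadratically on $X$, so the local problems have minimisers. ∎

**Remark III.3.** The mechanism is as follows. On the charge segment, the two groups of holders acquire opposite linear terms of size $T$ in $c_4$. All holders sit at $c=0$, so the multipliers see no disagreement.

On the lift segment these terms hold the two groups at $v^+(r)$ and $v^-(r)$, which raises $F$ by an amount of order $r^4T$. The two points are only $2r^4$ apart, so the multipliers react too slowly to prevent this. They catch up later, but the gain in $F$ remains. Since $r\to0$, every fixed penalty is eventually too weak. Since $T$ grows exponentially, the activation noise is eventually negligible.

## IV. Divergence and Convergence Analysis

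### A. Divergence with two or more holders

Let $s^{[J]}$ be the state with $y=0$ and $z_e=(t_J+2^{J-4},0)\in X$ for every $e$.

**Theorem IV.1.** Let Assumption III.1 hold, let $|\mathcal H|\ge2$, and apply Algorithm 1 to (5) with any $\beta>0$. There are constants $C$ and $J_0$, depending on these choices, with the following property. If $J\ge J_0$ and the initial state satisfies $\|s^0-s^{[J]}\|_p\le1$, then with probability at least $1-CJ^92^{-J/2}$,

$$\|x_i^k\|\to\infty\quad\text{and}\quad F(x_i^k)\to+\infty\quad\text{for all }i,\qquad\text{and}\qquad\limsup_{k\to\infty}R_k=\infty.$$

We prepare the proof with three lemmas. In this subsection $C$ and $\eta$ denote positive constants that may change from line to line. They depend on the cover, the activation law, the choices in (5) and $\beta$, but not on $j$, $J$ or $k$. We take $J$ large and $j\ge J$, and write $x_i^k=(t_i^k,c_i^k)$.

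The normal cone of $X$ has zero $t$-component. By (2), the $t$-component of $\xi_i$ is therefore $\partial_tf_i(x_i)$ for $i\in\mathcal H$. Also $\xi_i=0$ for $i\notin\mathcal H$.

Let $\mathcal K$ be the subspace of states $\hat s=(\hat z,\hat y)$ satisfying three conditions:

- all $\hat z_e$ equal a common point $\hat x=(\hat t,0)$;
- $\hat Y_i=0$ for $i\notin\mathcal H$;
- every $\hat Y_i$ has zero $t$-component.

Let $\delta_k$ be the $\|\cdot\|_p$-distance from $s^k$ to $\mathcal K$. Put $\gamma_k=1+\max_{i\in\mathcal H}|\partial_tf_i(x_i^k)|$.

**Lemma IV.2.** For some $\eta\in(0,1)$ and all $k$,

$$R_k\le C(\delta_k+\gamma_k),\qquad \mathbb E_k\delta_{k+1}^2\le(1-\eta)\delta_k^2+C\gamma_k^2.$$

*Proof.* We omit $k$. The subspace $\mathcal K$ is the kernel of the linear map that lists the differences $z_e-z_{e'}$, the $c$-components of the $z_e$, the $Y_i$ with $i\notin\mathcal H$, and the $t$-components of all $Y_i$. Each of these is at most $C(R+\gamma)$ in norm, by connectivity, (2) and the boundedness of $\mathcal D$. Hence

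$$\delta\le C(R+\gamma). \tag{6}$$

Let $\hat s$ be the projection of $s$ onto $\mathcal K$. By (2),

$$\beta|\mathcal N_i|(x_i-\hat x)+(\xi_i+\hat Y_i)=\beta\sum_{e\in\mathcal N_i}(z_e-\hat x)-(Y_i-\hat Y_i).$$

The right side has norm at most $C\delta$. In each coordinate, one of the two terms on the left is at most $C\gamma$ in absolute value:

- if $i\notin\mathcal H$, then $\xi_i+\hat Y_i=0$;
- if $i\in\mathcal H$, the $t$-component of $\xi_i+\hat Y_i$ is $\partial_tf_i(x_i)$, and the $c$-component of $x_i-\hat x$ lies in $\mathcal D$.

The other term is then at most $C(\delta+\gamma)$. This gives $R\le C(\delta+\gamma)$ and

$$|\langle\xi_i+\hat Y_i,x_i-\hat x\rangle|\le C\gamma(\delta+\gamma).$$

Lemma A.1 now yields $\mathbb E_k\delta_{k+1}^2\le\delta^2-R^2+C\gamma(\delta+\gamma)$. Apply (6) and Young's inequality. ∎

Next we separate the drift from the noise. Let $\Lambda$, $\Pi$ and $M$ be the matrices of Lemma A.2, acting on the agent index. Put $Z=\sum_e|\mathcal V_e|/p_e$ and $\kappa=1/(\beta Z)$. Let $\bar t^k$ be the $t$-component of $Z^{-1}\sum_e|\mathcal V_e|z_e^k/p_e$. Let $q^k=(q_i^k)_{i\in\mathcal H}$ be the $c$-component of $\Pi^\top Y^k$.

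With $c^k=(c_i^k)_{i\in\mathcal H}$, define $\tau^0=\bar t^0$, $Q^0=q^0$ and

$$\tau^{k+1}=\tau^k-\kappa\sum_{i\in\mathcal H}\ell_i\,\partial_tf_{\sigma_i}(x_i^k),\qquad Q^{k+1}=Q^k+\beta Mc^k. \tag{7}$$

Since $\Pi\mathbf 1=\mathbf 1$ and $M\mathbf 1=0$, we have $\sum_iQ_i^k=0$ for all $k$.

**Lemma IV.3.** For each $j\ge J$, the following holds outside an event of probability at most $Cj^92^{-j/2}$. Whenever $k<j^7T$ and $\tau^0,\dots,\tau^k<t_{j+1}$:

1. $|t_i^k-\tau^k|\le r^7T$ for all $i$;
2. for $i\in\mathcal H$, the point $c_i^k$ minimises over $\mathcal D$ a linear form
$$\langle\ell_ib^{\sigma_i}(\tau^k)+Q_i^k+\varepsilon_i^k,\ \cdot\,\rangle\qquad\text{with }\|\varepsilon_i^k\|\le r^7T.$$

*Proof.* By Algorithm 1, $\mathbb E_k\bar t^{k+1}-\bar t^k$ is the $t$-component of

$$Z^{-1}\sum_{e,i}(x_i^k-z_e^k)=-\kappa\sum_i\xi_i^k.$$

It therefore equals $\tau^{k+1}-\tau^k$. Also $\mathbb E_kY^{k+1}-Y^k=\beta\Lambda x^k$, so Lemma A.2 gives $\mathbb E_kq^{k+1}-q^k=\beta Mc^k$. Thus

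$$\zeta^k=(\bar t^k-\tau^k,\ q^k-Q^k)$$

is a martingale with $\zeta^0=0$ and $\|\zeta^{k+1}-\zeta^k\|\le CR_k$.

Let $\nu$ be the first $k$ at which $\tau^k\ge t_{j+1}$ or $\|\zeta^k\|>T^{3/4}$. If $k<\nu$, then $t_i^k\le C(T+R_k)$, so Lemma III.2 gives $\gamma_k^2\le C(j^2+R_k)$. Combined with $R_k\le C(\delta_k+\gamma_k)$, this gives $\gamma_k^2\le C(j^2+\delta_k)$. By Lemma IV.2 and Young's inequality, with a smaller $\eta$,

$$\mathbb E_k\delta_{k+1}^2\le(1-\eta)\delta_k^2+Cj^2\qquad\text{on }\{k<\nu\}.$$

Since $\delta_0\le1$, induction gives $\mathbb E[\delta_k^2\mathbf 1_{k<\nu}]\le Cj^2$. Hence $\mathbb E[R_k^2\mathbf 1_{k<\nu}]\le Cj^2$.

Put $\nu'=\min(\nu,j^7T)$. Orthogonality of martingale increments gives

$$\mathbb E\Big[\|\zeta^{\nu'}\|^2+\sum_{k<\nu'}R_k^2\Big]\le Cj^9T.$$

By Markov's inequality, the quantity in brackets is at most $T^{3/2}$ outside an event of probability $Cj^9T^{-1/2}$.

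Assume this bound and take $k$ as in the statement. If $\nu\le k$, then $\nu'=\nu$ and $\|\zeta^{\nu}\|>T^{3/4}$, a contradiction. So $k<\nu'$, and both $\|\zeta^k\|$ and $R_k$ are at most $T^{3/4}$. Part 1 follows, because $|t_i^k-\bar t^k|\le CR_k$ and $T^{3/4}=o(r^7T)$.

By (2), a holder's $c_i^k$ minimises over $\mathcal D$ the linear form given by the $c$-component of

$$\nabla f_i(x_i^k)+Y_i^k+\beta\sum_{e\in\mathcal N_i}(x_i^k-z_e^k).$$

By (4), the first term contributes $\ell_ib^{\sigma_i}(\tau^k)+O(T^{3/4})$. The third is $O(R_k)$. For $i'\notin\mathcal H$, (2) gives $\|Y_{i'}^k\|\le CR_k$. The second term therefore contributes $q_i^k+O(R_k)=Q_i^k+O(T^{3/4})$. This proves part 2. ∎

The rest of the argument is deterministic. Let $k_j$ be the first $k$ with $\tau^k\ge t_j$.

**Lemma IV.4.** Suppose that the conclusion of Lemma IV.3 holds for $j$, and that

$$k_j\le j^{13/2}T,\qquad \tau^{k_j}\le t_j+T/8,\qquad\|Q^{k_j}\|\le j^{11/2}T. \tag{8}$$

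Then $\tau^k$ increases for $k_j\le k\le k_{j+1}$, we have $k_{j+1}<j^7T$, and (8) holds for $j+1$. Moreover, $R_k\ge\eta j$ for some $k$ with $k_j\le k<k_{j+1}$.

*Proof.* We follow the steps in order from $k_j$, until $\tau^k$ reaches $t_{j+1}$ or $k$ reaches $j^7T$. We show that each step increases $\tau$ and that there are at most $Cj^6T$ steps. By (8), the time limit is then never reached. Throughout, Lemmas III.2 and IV.3 and (7) give

$$|\tau^{k+1}-\tau^k|\le Cj,\qquad\|Q^{k+1}-Q^k\|\le C. \tag{9}$$

Put $P_i^k=Q_i^k+\ell_ib^{\sigma_i}(t_j)$ and $N(t)=a(t)-a(t_j)$. Since $b(t_j)=0$, we have $\sum_iP_i^k=0$. Holder $i$ minimises the linear form given by

$$\ell_i\big(b(\tau^k),-\sigma_iN(\tau^k)\big)+P_i^k+\varepsilon_i^k. \tag{10}$$

We call the first summand the *main term*.

*Junction steps.* These are the steps at which $\tau^k$ is within $r^6T$ of a breakpoint of stage $j$. They include all steps in the lock and flip segments. At such a step, every $t_i^k$ lies in $\mathcal W_j$. Hence $\partial_tf_\pm(x_i^k)\le-j+16\le-j/2$ for all holders, and

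$$\tau^{k+1}-\tau^k\ge\kappa j.$$

As long as $\tau$ has been increasing, there have been at most $Cr^7T$ junction steps. Together they change $P$ by at most $C_1r^7T$, for a fixed constant $C_1$.

We call all other steps *interior*. At an interior step, the interval $[t_i^k-1,t_i^k+1]$ lies in the same segment as $\tau^k$. For each holder, (4) then gives

$$\partial_tf_\pm(x_i^k)=U'(t_i^k)+\langle(b^\pm)'(\tau^k),c_i^k\rangle\le u(\tau^k)+\langle(b^\pm)'(\tau^k),c_i^k\rangle. \tag{11}$$

*Interior steps of the rest segment.* Here $b^\pm$ is constant, so each step increases $\tau$ by at least $2\kappa r^6$. Equality holds while $\tau^k$ is in the middle half of the segment. By (8) and (9), these steps are consecutive and their number lies between $\eta j^6T$ and $Cj^6T$.

The main term in (10) vanishes. Let $\mathcal D$ contain the ball with centre $c^\circ$ and radius $\varrho>0$. Compare $c_i^k$ with a minimiser of $\langle P_i^k,\cdot\rangle$ on this ball and sum over $i$. The terms $\langle P_i^k,c^\circ\rangle$ cancel, leaving

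$$\langle P^k,c^k\rangle\le-\varrho\sum_i\|P_i^k\|+Cr^7T.$$

Let $h_k^2=\langle P^k,M^\dagger P^k\rangle$, where $M^\dagger$ is the pseudoinverse. This defines a norm on vectors that sum to zero over $\mathcal H$. By (7),

$$h_{k+1}^2=h_k^2+2\beta\langle P^k,c^k\rangle+\beta^2\langle c^k,Mc^k\rangle\le h_k^2-\eta h_k+Cr^7T.$$

So $h_k$ drops by at least a fixed positive amount whenever it exceeds a suitable multiple of $r^7T$. It never rises by more than $C$ in one step.

Initially $h_k\le Cj^{11/2}T$, and at least $\eta j^6T$ steps are available. At the end of these steps, therefore, $\|P\|\le C_2r^7T$ for a fixed constant $C_2$.

We now verify inductively that, until the interior steps of the lift segment are over,

$$\|P^k\|\le(C_1+C_2+1)r^7T. \tag{12}$$

Under (12), the last two summands of (10) contribute only $O(r^7T)=o(r^6T)$ at any generator.

*Interior steps of the charge segment.* For some $\alpha\in[0,1]$, we have $N(\tau^k)=\alpha T$ and

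$$b(\tau^k;\rho)=r^6T+\alpha T\big(r^4+4(\rho-r)^2\big).$$

At $v^\pm(\rho)$ the main term is at least

$$\ell_i\Big(r^6T+\alpha T\big(r^4+4(\rho-r)^2-\rho^4\big)\Big)\ge\ell_ir^6T.$$

This follows from (3) if $\rho\ne r$, and directly if $\rho=r$. The form (10) is thus positive at every nonzero generator, so $c_i^k=0$ for all holders.

Consequently $P$ does not change, and (11) gives $\tau^{k+1}-\tau^k\ge2\kappa r^5$. There are at most $Cj^5T$ such steps.

*Interior steps of the lift segment.* Here $N(\tau^k)=T$ and

$$b(\tau^k;\rho)=b_0+4T(\rho-r)^2,\qquad 0\le b_0\le(r^4-r^6)T.$$

At $v^{\sigma_i}(r)$ the main term equals $\ell_i(b_0-r^4T)\le-\ell_ir^6T$. At every other generator it is nonnegative, by (3). Hence $c_i^k=v^{\sigma_i}(r)$.

Since $(b^\pm)'=(-1,0,0,0)$, the right side of (11) is $-1/2$. So $\tau$ increases by at least $\kappa$ per step, and there are at most $Cr^4T$ such steps.

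The holders' points $c_i^k$ differ by at most $2r^4$, and $M\mathbf 1=0$. Each step therefore changes $P$ by at most $Cr^4$. The total change is at most $Cr^8T\le r^7T$. Together with the bound for junction steps, this closes the induction for (12).

*Interior steps of the release segment.* Here $a$ is constant and $\partial_tb(t;\rho)=-4(\rho-r)^2\le0$. The right side of (11) is thus at most $-r^5$ for every $c_i^k\in\mathcal D$. So $\tau$ increases, and there are at most $Cj^5T$ such steps.

*Conclusion.* Adding the step counts and using (9) and (12), we obtain

$$k_{j+1}\le k_j+Cj^6T,\qquad\tau^{k_{j+1}}\le t_{j+1}+Cj,\qquad\|Q^{k_{j+1}}\|\le Cj^5T.$$

For large $j$, these bounds give $k_{j+1}<j^7T$ and (8) for $j+1$.

By (9), at least one junction step occurs. At that step,

$$\kappa j\le\tau^{k+1}-\tau^k=\mathbb E_k\bar t^{k+1}-\bar t^k\le CR_k.\qquad∎$$

*Proof of Theorem IV.1.* By a union bound, the conclusion of Lemma IV.3 holds for all $j\ge J$ with probability at least $1-CJ^92^{-J/2}$. We work on this event.

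The initial state satisfies $|\tau^0-t_J-2^{J-4}|\le1$ and $\|Q^0\|\le C$. So $k_J=0$, and (8) holds for $j=J$. Lemma IV.4 then applies to every stage in turn.

For $k_j\le k<k_{j+1}$, we have $t_i^k\ge t_j-r^7T\ge2^j$. Hence $\|x_i^k\|\to\infty$, and coercivity gives $F(x_i^k)\to+\infty$. The last claim of Lemma IV.4 gives $\limsup_kR_k=\infty$. ∎

**Remark IV.5.** The holders' iterates are always feasible, so their objective values tend to infinity through finite values. The theorem includes the synchronous method $\mathcal S^k=[m]$, for which divergence is certain once $J$ is large. Multiplying $f_\pm$, $\beta$ and $y$ by a common positive factor leaves $x$ and $z$ unchanged, so the constant $49$ can be replaced by any $L>0$.

### B. Convergence with one holder

**Theorem IV.6.** Let Assumption III.1 hold and let $\mathcal H=\{1\}$. There is a constant $\Gamma$, depending only on the cover and the $p_e$, with the following property. Suppose that the $f_i$ are $L$-smooth with $L>0$, that $g$ is proper, closed and convex, that $F_*=\inf F>-\infty$, and that $\beta\ge\Gamma L$. Then, from every initial state:

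1. With $V$ the finite function defined in (13) below,
$$\sum_{k\ge0}\mathbb E\big[\beta^2R_k^2+\operatorname{dist}(0,\partial F(x_1^k))^2\big]\le\Gamma\beta\big(V(s^0)-F_*\big).$$
2. Almost surely, $x_i^k-x_1^k\to0$ for all $i$, and every limit point of $(x_1^k)$ is stationary.
3. If $F$ is coercive, then almost surely the $x_i^k$ are bounded and their distance to the stationary set tends to zero.

The proof combines the weighted norm of [2] with an envelope argument in the spirit of [13].

*Proof.* In this proof, constants depend only on the cover and the $p_e$. For $\hat x\in\mathbb R^d$, let $\mathcal A(\hat x)$ be the set of states with $\hat z_e=\hat x$ for all $e$ and $\hat Y_i=-\nabla f_i(\hat x)$ for all $i\ge2$. It is a translate of a fixed subspace and depends continuously on $\hat x$. Let $D(s,\hat x)$ be the squared $\|\cdot\|_p$-distance from $s$ to $\mathcal A(\hat x)$.

Assume $\beta\ge L$. For $i\ge2$, (2) gives

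$$Y_i+\nabla f_i(x_1)=\beta\sum_{e\in\mathcal N_i}(z_e-x_i)+\nabla f_i(x_1)-\nabla f_i(x_i),$$

which has norm at most $C\beta R$. Also $\|z_e-x_1\|\le CR$. Applying a fixed right inverse of $y\mapsto(Y_i)_{i\ge2}$ in each coordinate, we obtain

$$D(s,x_1)\le KR^2$$

for a constant $K$ independent of $d$, $g$, $L$ and $\beta$.

Now suppose $\beta\ge8n(K+1)L$. Put $\mu=\beta/(4K+4)$, so that $\mu\ge2nL$, and define

$$V(s)=\min_{\hat x}\big\{F(\hat x)+\mu D(s,\hat x)\big\}\ge F_*. \tag{13}$$

The minimum is attained, because $D(s,\cdot)$ is continuous and coercive. For $s=s^k$, let $\hat x$ be a minimiser. Let $\hat s\in\mathcal A(\hat x)$ attain the distance $\hat D=D(s,\hat x)$.

For $i\ge2$, smoothness gives $\langle\xi_i+\hat Y_i,x_i-\hat x\rangle\ge-L\|x_i-\hat x\|^2$. For $i=1$, we have $\hat Y_1=\sum_{i\ge2}\nabla f_i(\hat x)$. Convexity of $g$ and smoothness of the $f_i$ then give

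$$\langle\xi_1+\hat Y_1,x_1-\hat x\rangle\ge F(x_1)-F(\hat x)-\tfrac{nL}2\|x_1-\hat x\|^2.$$

Using $x_1$ as a competitor in (13) gives $F(x_1)-F(\hat x)\ge\mu(\hat D-KR^2)$. Moreover $\sum_i\|x_i-\hat x\|^2\le2R^2+2\hat D$. Therefore

$$\sum_i\langle\xi_i+\hat Y_i,x_i-\hat x\rangle\ge\mu(\hat D-KR^2)-2nL(R^2+\hat D)\ge-\mu(K+1)R^2=-\tfrac\beta4R^2.$$

By Lemma A.1, $\mathbb E_k\|s^{k+1}-\hat s\|_p^2\le\hat D-R_k^2/2$. Since $V(s^{k+1})\le F(\hat x)+\mu\|s^{k+1}-\hat s\|_p^2$, we obtain

$$\mathbb E_kV(s^{k+1})\le V(s^k)-\tfrac\mu2R_k^2. \tag{14}$$

By (2), the vector

$$\xi_1+\sum_{i\ge2}\nabla f_i(x_1)=\beta\sum_{e,i}(z_e-x_i)+\sum_{i\ge2}\big(\nabla f_i(x_1)-\nabla f_i(x_i)\big)$$

belongs to $\partial F(x_1)$ and has norm at most $C\beta R$. Summing (14) proves part 1 for a sufficiently large $\Gamma$. In particular, $R_k\to0$ almost surely. Part 2 follows, because $\partial F$ has a closed graph.

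By (14), $V(s^k)-F_*$ is a nonnegative supermartingale, so it is almost surely bounded. If $F$ is coercive, the corresponding $\hat x$ and $\hat D$ are then bounded. Hence so are the $z_e^k$ and $x_i^k$. Part 3 now follows from part 2. ∎

**Corollary IV.7.** Fix a cover and an activation law satisfying Assumption III.1, and a nonempty set $\mathcal H$ of holders. The following are equivalent.

1. Every problem (1) with smooth $f_i$, proper closed convex $g$ and coercive $F$ admits a penalty for which, from every initial state, the $x_i^k$ are almost surely bounded and approach the stationary set.
2. $|\mathcal H|=1$.

*Proof.* A proper closed coercive function is bounded below, so Theorem IV.6 shows that 2 implies 1. If $|\mathcal H|\ge2$, Theorem IV.1 shows that problem (5) admits no such penalty. ∎

## V. Conclusion

For randomised decentralised ADMM with the regulariser in the local steps, a large-penalty guarantee covering all convex regularisers is available exactly when one agent holds the regulariser. With two or more holders, a single coercive problem defeats every penalty on every connected network. The penalty therefore cannot repair the method, even if it is tuned to the problem. Assigning $g$ to one agent does repair it, and requires no additional messages per iteration.

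Our constraint set is unbounded and has arbitrarily thin faces. The example does not decide what happens for compact constraints or for particular regularisers such as the $\ell_1$ norm.

## Appendix

### Background Lemmas

The first lemma is the weighted-norm computation of [2], written as an identity so that it needs no convexity.

**Lemma A.1.** Let $\hat s=(\hat z,\hat y)$ be a state determined by $s^k$, with $\hat z_e=\hat x$ for all $e$. Then

$$\mathbb E_k\|s^{k+1}-\hat s\|_p^2=\|s^k-\hat s\|_p^2-R_k^2-\frac2\beta\sum_i\langle\xi_i^k+\hat Y_i,\ x_i^k-\hat x\rangle.$$

*Proof.* Omit $k$, and let $\bar x_e$ be the mean of the $x_i$ over $\mathcal V_e$. With probability $p_e$, the variable $z_e$ changes by $\bar x_e-z_e$ and each $y_{e,i}/\beta$ changes by $x_i-\bar x_e$. This probability cancels the weight $1/p_e$ in the norm. The squared increments sum to $R^2$.

Both $y_e$ and $\hat y_e$ sum to zero over $\mathcal V_e$, so the expected change is

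$$R^2+2\sum_{e,i}\langle x_i-z_e,z_e-\hat x\rangle+\frac2\beta\sum_i\langle x_i-\hat x,Y_i-\hat Y_i\rangle.$$

Substitute $z_e-\hat x=(x_i-\hat x)-(x_i-z_e)$ and use the definition of $\xi_i$ in (2). ∎

The second lemma is the Kron reduction of a graph Laplacian [14].

**Lemma A.2.** Let Assumption III.1 hold and let $\mathcal H\ne\emptyset$. Define $\Lambda\in\mathbb R^{n\times n}$ by

$$(\Lambda w)_i=\sum_{e\in\mathcal N_i}p_e(w_i-\bar w_e),$$

where $\bar w_e$ is the mean of $w$ over $\mathcal V_e$. There is a linear extension map $\Pi:\mathbb R^{\mathcal H}\to\mathbb R^n$ with $\Pi\mathbf 1=\mathbf 1$ and the following properties. The matrix $M=\Pi^\top\Lambda\Pi$ is symmetric and positive semidefinite, its kernel consists of the constant vectors, and $\Pi^\top\Lambda w=Mw_{\mathcal H}$ for all $w\in\mathbb R^n$.

*Proof.* The matrix $\Lambda$ is symmetric, and

$$w^\top\Lambda w=\sum_ep_e\sum_{i\in\mathcal V_e}(w_i-\bar w_e)^2.$$

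By connectivity, this vanishes only for constant $w$. Hence the principal submatrix of $\Lambda$ indexed by $[n]\setminus\mathcal H$ is positive definite, if that set is nonempty.

Each $w\in\mathbb R^{\mathcal H}$ therefore has a unique extension $\Pi w$ with $(\Lambda\Pi w)_i=0$ for all $i\notin\mathcal H$. Constants extend to constants, which gives $\Pi\mathbf 1=\mathbf 1$ and the stated kernel of $M$. The rows of $\Lambda\Pi$ outside $\mathcal H$ vanish, and its rows in $\mathcal H$ form $M$. Transposing gives the last claim. ∎
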